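# A Fourth-Root Law for Sensor Scheduling of Multiple Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-based schedules for $n$ sensors that observe independent unstable linear systems and share a reliable channel with one transmission per slot. A convex program in the duty cycles gives a lower bound on the average estimation error. We determine the worst-case accuracy of this bound, up to absolute constants $c,C$ in the exponent. If all system matrices have norm at most $\rho$, the optimal cost is at most $C\rho^{Cn^{1/4}}$ times the bound, whatever the dimensions and noise covariances. A schedule with this guarantee is computed from the duty cycles in randomized polynomial time. Conversely, for fixed $\rho>1$ and large $n$, there are scalar systems with common pole $\rho$ and exponentially spread noise variances for which the ratio is at least $\rho^{cn^{1/4}}$. For such systems, with $\rho$ rational, it is NP-hard to approximate the optimal cost within $\rho^{n^{1/4-\epsilon}}$ for any fixed $\epsilon>0$. The proofs also show that $n$ pinwheel tasks of density at most one become schedulable when $O(n^{1/4})$ slots are added to every deadline, and that this order is sharp.

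## 1 Introduction

When several sensors report to one estimator through a common channel, a slot given to one process is withheld from all the others. For an unstable process the penalty for waiting is exponential, so a small irregularity in the schedule can dominate the estimation error.

Shi and Zhang (2012) found an explicit optimal schedule for two systems. Han, Wu, Zhang and Shi (2016) treated $n$ systems by a finite Markov decision process, whose size grows exponentially with $n$. For large networks they proposed heuristics and assessed them against a lower bound, obtained by optimizing the duty cycles while ignoring collisions. In their fifteen-sensor example the best schedule found costs $40.3$ and the bound is $22.1$, with no way to tell which is nearer the optimum. They observed that the duty cycles $(1/2,1/3,1/6)$ cannot be realized with even spacing, and they left open the construction of good schedules from duty cycles. Two questions follow. How far can the bound be from the optimum? How well can any efficient algorithm do?

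Results for neighbouring models do not answer these questions. In continuous time a relaxation bound can be approached by fast switching (Le Ny et al., 2011). For costs linear in the age, constant-factor approximations are known (Bar-Noy, Bhatia et al., 2002). Index policies have been developed for lossy channels (Wu et al., 2020).

The closest work concerns *pinwheel scheduling* (Holte et al., 1989), in which task $i$ must be served once in every $a_i$ slots. The *density* $\sum_i1/a_i$ must be at most one, and density $5/6$ suffices (Kawamura, 2024). Feasibility is NP-hard (Kleinberg and Mishra, 2026), strongly NP-complete at density one (Kobayashi et al., 2026), and PSPACE-complete in general (Fotakis et al., 2026).

Most approximation results for this problem lengthen all deadlines by a common factor (Gąsieniec et al., 2024; Kleinberg and Mishra, 2026). For estimation, a factor $1+\epsilon$ on a waiting time of order $n$ multiplies the error by $\rho^{\Theta(\epsilon n)}$, so what matters is the *additive* lateness. Evenly spaced visits with independent random phases, as in Kempe et al. (2018), have counting fluctuations of order $\sqrt n$. Fetik (2026) studied additive lateness for deadlines in $[m,2m]$ and placed it between the orders $\log m/(\log\log\log m)^2$ and $\log^3m$. We show that for unrestricted deadlines its order is $n^{1/4}$.

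The contributions are the following.

1. We prove that rates $r_i$ can be served with gaps at most $1/r_i$ whenever $\sum r_i+C_0(\sum r_i^2)^{3/4}\le1$ (Theorem 1). Hence any duty cycles can be realized with lateness $O(n^{1/4})$. Both exponents are sharp (Corollary 2).
2. If $\|\mathbf A_i\|\le\rho$ for all $i$, any duty cycles can be turned into a collision-free schedule in which each sensor pays at most $C\rho^{Cn^{1/4}}$ times its relaxed cost. Theorem 2 gives a finer bound in terms of the total instability of the network.
3. For each fixed $\rho>1$ and large $n$, the worst-case ratio between the optimum and the lower bound over this class is $\rho^{\Theta(n^{1/4})}$ (Theorem 3). The examples are scalar, and their noise variances span an exponential range.
4. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time estimate of the optimal cost improves the exponent $1/4$, even for scalar systems with a fixed common rational pole (Theorem 4). In this sense the bound of Han et al. is the best efficiently computable one.

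Section 2 states the problem, Section 3 constructs the schedules, and Section 4 proves the matching limits. Section 5 discusses the assumptions and Section 6 concludes.

*Notations:* Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. We write $x_+=\max(x,0)$, $e(x)=\exp(2\pi\mathrm ix)$ and $\psi(x)=x-\lfloor x\rfloor-\frac12$.

## 2 Problem Setup

### 2.1 System Model

We use the model of Han et al. (2016). For $i=1,\dots,n$, with $n\ge2$, let

$$\mathbf x^i_{t+1}=\mathbf A_i\mathbf x^i_t+\mathbf w^i_t,\qquad \mathbf y^i_t=\mathbf C_i\mathbf x^i_t+\mathbf v^i_t .$$

The noises are independent, zero-mean and Gaussian, with covariances $\mathbf Q_i\ge0$ and $\mathbf R_i>0$. Each $\mathbf A_i$ is unstable, $(\mathbf A_i,\sqrt{\mathbf Q_i})$ is controllable, and $(\mathbf A_i,\mathbf C_i)$ is observable. Sensor $i$ runs a steady-state Kalman filter with error covariance $\mathbf P_i$. With $h_i(\mathbf X)=\mathbf A_i\mathbf X\mathbf A_i^\top+\mathbf Q_i$ we have $h_i(\mathbf P_i)\ge\mathbf P_i$.

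A time-based schedule $\theta$ assigns each slot $t=0,1,\dots$ to one sensor, which sends its estimate. The *age* of a sensor is the time since its last transmission, and all ages are zero at time $-1$. A *gap* is the time between two consecutive transmissions of a sensor. A bound on the gaps of a sensor always includes the requirement that it transmits infinitely often.

At age $j$, sensor $i$ incurs the cost $\gamma_i(j)=\mathrm{Tr}[h_i^j(\mathbf P_i)]$. Let $J_i(\theta)$ be the upper limit of its time-averaged cost, and let $J(\theta)\le\sum_iJ_i(\theta)$ be that of the total cost. The quantity of interest is

$$J^*=\inf_\theta J(\theta).$$

We allow idle slots in constructions, since filling them cannot increase any age.

### 2.2 The Duty-Cycle Lower Bound

The increments of the cost are

$$\delta_i(j)=\gamma_i(j+1)-\gamma_i(j)=\mathrm{Tr}\big[\mathbf A_i^j(h_i(\mathbf P_i)-\mathbf P_i)(\mathbf A_i^j)^\top\big]\ge0 .$$

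For real $a>0$ put

$$F_i(a)=\gamma_i(0)+\frac1a\sum_{j\ge0}\delta_i(j)(a-1-j)_+ .\tag{1}$$

For integer $a$ this is the average cost over a gap of length $a$. The function $F_i$ is continuous, nondecreasing and unbounded. Moreover $aF_i(a)$ is convex and $F_i(a)\le\gamma_i(\lceil a\rceil)$. If all gaps of sensor $i$ are at most $b$, then $J_i(\theta)\le F_i(b)$.

The lower bound is

$$J_{\rm LB}=\min\Big\{\sum_iF_i(1/f_i):\ f_i>0,\ \sum_if_i=1\Big\}.\tag{2}$$

Indeed, a sensor with $m_i$ transmissions in the first $T$ slots has average cost at least $F_i(T/(m_i+1))$ there, by convexity. Letting $T\to\infty$ gives $J^*\ge J_{\rm LB}$.

**Remark 1.** Problem 3 of Han et al. is (2) with the extra constraints $f_i\ge1/\Delta_i^{\max}$, where $\Delta_i^{\max}\ge3n-2$. Our bounds on $J^*/J_{\rm LB}$ also hold for that version. The constraints can only raise $J_{\rm LB}$, and the duty cycles used in Section 4 satisfy them.

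We measure instability by numbers $\kappa\ge1$ and $\lambda_i>0$ such that

$$\|\mathbf A_i^t\|^2\le\kappa\exp(\lambda_it)\qquad\text{for all } i \text{ and all integers }t\ge0.\tag{3}$$

If $\|\mathbf A_i\|\le\rho$ for all $i$, one may take $\kappa=1$ and $\lambda_i=2\log\rho$.

**Lemma 1.** *If $2\le a\le b$, then $F_i(b)\le21\kappa\,(b/a)\exp(\lambda_i(b-a+1))\,F_i(a)$.*

**Proof.** Drop the index $i$, and let $\Sigma(a)$ be the sum in (1). Put $t=\lceil b-a\rceil$ and $\Gamma=\kappa\exp(\lambda t)$. By (3), $\delta(j+s)\le\Gamma\delta(j)$ for $0\le s\le t$. Hence the terms of $\Sigma(b)$ with $j\ge t$ total at most $\Gamma\Sigma(a)$.

Let $m=\lceil(a-1)/2\rceil\ge a/4$. Then $\Sigma(a)\ge(a/4)\sum_{j<m}\delta(j)$. The range $0\le j<t$ is covered by at most $5b/a$ translates of $0\le j<m$, each by less than $t$. So the terms of $\Sigma(b)$ with $j<t$ total at most $b\,(5b/a)\,\Gamma\,(4/a)\Sigma(a)$. Altogether $\Sigma(b)\le21\Gamma(b/a)^2\Sigma(a)$. Divide by $b$ and add $\gamma(0)$. ∎

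## 3 Construction of Schedules from Duty Cycles

A *stream* of rate $r$ and phase $y$ issues a request at each real time $t$ with $rt+y\in\mathbb Z$. The number of its requests in $(t,t']$ is

$$r(t'-t)+\psi(rt+y)-\psi(rt'+y).\tag{4}$$

Each sensor will receive one stream. Requests before time $0$ are discarded, and each slot serves the oldest waiting request.

**Lemma 2.** *If every interval $(t,t']$ contains at most $t'-t+d$ requests, then every request is served within time $d$.*

**Proof.** Consider a request issued at $t$. Let $t_0<t$ be the last integer time, possibly $-1$, at which the queue is left empty. Every slot from $t_0+1$ up to the service of our request serves a request from $(t_0,t]$. There are at most $t-t_0+d$ of these. ∎

We make $d$ small by first reducing the number of streams and then choosing their phases.

### 3.1 Merging Streams

Dealing the requests of a stream of rate $xr$ cyclically to $x$ recipients gives each of them a stream of rate $r$. Initially each sensor is an *item* with a required rate. We may *raise* the rate of an item, and we may *merge* $x$ items of equal rate $r$ into one item of rate $xr$. Only raising changes the total rate.

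Once the final items have streams, dealing their requests back gives every sensor a stream of at least its required rate. Such round-robin trees are standard (Bar-Noy, Nisgav et al., 2002). The next lemma reduces the number of items by a factor of nearly $g^3$ at a price of about $g$ items.

**Lemma 3.** *Let $g\ge2$ and $m\ge160g$ be integers. Any collection of at most $mg^3$ items with rates in $(r/2,r]$ can be reduced to at most $Cm\log g$ items, while the total rate increases by at most $Cgr\log g$.*

**Proof.** Suppose $k>m$ of the original items remain. Let $\ell\in\{1,2,3\}$ satisfy $mg^{\ell-1}<k\le mg^\ell$, and put $\varepsilon=20g/k<1/(8g^{\ell-1})$. Let $w_1(R)$ be the number of remaining items with rate in $(R/(1+\varepsilon),R]$, and define

$$w_2(R)=\sum_{g<x\le2g}\Big\lfloor\frac{w_1(R/x)}x\Big\rfloor,\qquad w_3(R)=\sum_{\substack{2g<y\le4g\\ y\text{ prime}}}\Big\lfloor\frac{w_2(R/y)}y\Big\rfloor .$$

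The products $xy$ are distinct integers not exceeding $8g^2$. By the bound on $\varepsilon$, the intervals of rates involved in $w_\ell(R)$ are therefore disjoint. So we can form $w_\ell(R)$ disjoint items of rate $R$, each containing at least $g^{\ell-1}$ original items. Each original rate is raised by at most $\varepsilon r$.

With respect to the measure $dR/R$, the supports of $w_1,w_2,w_3$ have measure less than $1$, $1.6$ and $3$, respectively. Using $\lfloor z\rfloor\ge z-1$ on these supports, we get

$$\int w_1=k\log(1+\varepsilon)\ge18g,\qquad\int w_2\ge g(9-1)=8g,\qquad\int w_3\ge\sum_y(2-1.6)\ge\frac{cg}{\log g}.$$

The last step is Chebyshev's estimate for primes. Hence $w_\ell(R)\ge cg/\log g$ for some $R$. Merge these items of rate $R$ into one and set it aside. It contains at least $cg^\ell/\log g$ original items.

Repeat until at most $m$ original items remain. Each value of $\ell$ produces at most $Cm\log g$ new items. A step that removes $b$ of $k$ items raises the total rate by at most $20gr\,b/k$. Since $b/k\le\log(k/(k-b))$, the fractions $b/k$ sum to at most $3\log g$ over all steps but the last. The last fraction is at most one. ∎

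### 3.2 Choosing the Phases

We use the partial colouring theorem of Lovett and Meka (2015). Let $\mathbf x_0\in[-1,1]^k$, let $\mathbf v_j\in\mathbb R^k$, and let $\tau_j\ge0$ satisfy $\sum_j\exp(-\tau_j^2/16)\le k/16$. For small $\varepsilon>0$, a randomized algorithm finds, with constant probability, a point $\mathbf x\in[-1,1]^k$ with two properties:

- $|\langle\mathbf x-\mathbf x_0,\mathbf v_j\rangle|\le\tau_j\|\mathbf v_j\|$ for all $j$;
- at least half of the coordinates of $\mathbf x$ have modulus at least $1-\varepsilon$.

Its running time is polynomial in the input size and $1/\varepsilon$. The next proof combines this theorem with a dyadic decomposition, as in Matoušek and Spencer (1996), and with digit-by-digit rounding, as in Lovász et al. (1986).

**Lemma 4.** *Let $k,\Lambda\ge1$. Given at most $k$ positive integers $m_l$ with $\sum_lm_l\le\Lambda k^2$, there are phases $y_l$ such that*

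$$\sup_x\Big|\sum_l\psi(m_lx+y_l)\Big|\le C\sqrt{k\log(2\Lambda)} .$$

**Proof.** Let $\chi(x)=2\psi(x)-2\psi(x+\frac12)\in\{\pm1\}$. We first show that for any phases $y_l$ there are signs with

$$\sup_x\Big|\sum_l\pm\chi(m_lx+y_l)\Big|\le D_0:=C\sqrt{k\log(2\Lambda)}.\tag{5}$$

Start with all coefficients equal to zero. Call an index *live* while its coefficient has modulus below $1-1/(20k)$, and suppose $k'$ indices are live. As $x$ runs through $[0,1)$, the vector of live values $\chi(m_lx+y_l)$ undergoes at most $2\Lambda k^2$ sign changes. Perform them one at a time, and call the resulting vectors $\mathbf v_0,\mathbf v_1,\dots$.

Choose $b$ with $k'\le2^b<2k'$. Level $b$ consists of the $\mathbf v_t$ with $2^b\mid t$. For $0\le a<b$, level $a$ consists of the differences $\mathbf v_t-\mathbf v_{t-2^a}$ with $t$ an odd multiple of $2^a$. For every $a\le b$, level $a$ has at most $4\Lambda k^22^{-a}$ vectors, each of norm at most $2^{1+a/2}$. Every $\mathbf v_t$ is a sum of at most one vector from each level.

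Give level $a$ the threshold $\tau_a$ defined by

$$\exp(-\tau_a^2/16)=\frac{4^{a-b}k'^2}{128\Lambda k^2}.$$

The sum in the partial colouring condition is then at most $k'^22^{-b}/16\le k'/16$. One application at least halves the number of live indices. It changes every sum in (5) by at most

$$\sum_{a\le b}\tau_a2^{1+a/2}\le C\sqrt{k'\log(2\Lambda k/k')}.$$

Summing over the rounds, and finally rounding the coefficients to signs, gives (5).

Now use the identities $\psi(x)=\frac12\psi(2x)+\frac14\chi(x)$ and $\chi(x+\frac12)=-\chi(x)$. If $y_l'$ is $y_l/2$ or $y_l/2+\frac12$, then

$$\sum_l\psi(m_lx+y_l')=\frac12\sum_l\psi(2m_lx+y_l)+\frac14\sum_l\pm\chi(m_lx+y_l/2),$$

and the signs are ours to choose. So phases with supremum $D$ can be replaced by phases with supremum at most $D/2+D_0/4$. Start from $D\le k/2$ and iterate $\lceil\log_2k\rceil$ times. ∎

### 3.3 A Sufficient Condition for Schedulability

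**Proposition 1.** *There is a constant $C_1$ with the following property. Let $u\ge2$ be an integer, and let $r_i>0$ satisfy $\sum r_i\le1$ and $\sum r_i^2\le u^{-4}$. Then the sensors can be given streams of rates at least $r_i$ such that every interval $(t,t']$ contains at most*

$$\Big(\sum_ir_i+C_1u^{-3}\Big)(t'-t)+C_1u$$

*requests.*

**Proof.** If $u\ge n$, streams of rates $r_i$ with zero phases suffice, by (4). Assume $u<n$.

*Step 1: very small rates.* We use the folding operation of Kawamura (2024). While two items have rate at most $u^{-4}$, take the two smallest rates $r\le r'$ and replace them by one item of rate $2r'$. The intervals $[r,r']$ of successive steps do not overlap, so the total increase is at most $u^{-4}$. If one such item is left, raise it to $2u^{-4}$.

All rates now exceed $u^{-4}$. The new items have rates at most $2u^{-4}$, so the sum of all squared rates is at most $4u^{-4}$.

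*Step 2: merging.* For $j\in\mathbb Z$, let class $j$ consist of the items with rates in $(2^{-j-1}u^{-3},2^{-j}u^{-3}]$. It has at most $16\cdot4^ju^2$ items and total rate at most $16\cdot2^j/u$. It is empty unless $2^j<u$.

To each nonempty class with $j\ge1$ apply Lemma 3 with

$$g=\lceil2^{3j/4}\rceil,\qquad m=\lceil320\,u^22^{-j/4}\rceil .$$

This leaves at most $Cj2^{-j/4}u^2$ items and adds at most $Cj2^{-j/4}u^{-3}$ to the total rate. Merged items keep their class. Now every class $j\in\mathbb Z$ has at most $k_j=C2^{-|j|/5}u^2$ items, and the total increase in rate is $O(u^{-3})$.

*Step 3: phases.* Raise each rate to the next multiple $m_lu^{-5}$ of $u^{-5}$. There are $O(u^2)$ items, so this adds $O(u^{-3})$. Within class $j$ we have

$$\sum_lm_l\le C2^{|j|}u^4\le C4^{|j|}k_j^2 .$$

Choose the phases in each nonempty class by Lemma 4, with $x=u^{-5}t$. By (4), the number of requests in any interval exceeds its length times the total rate by at most

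$$C\sum_j\sqrt{k_j(1+|j|)}\le Cu.\qquad∎$$

**Theorem 1 (Schedulability).** *There is an absolute constant $C_0$ with the following property. If $r_1,\dots,r_n>0$ satisfy*

$$\sum_ir_i+C_0\Big(\sum_ir_i^2\Big)^{3/4}\le1,\tag{6}$$

*then there is a schedule in which all gaps of sensor $i$ are at most $1/r_i$. Its long-run fraction of non-idle slots is at most the left side of (6).*

**Proof.** Put $S=\sum r_i^2$, $u=\lfloor(4S)^{-1/4}\rfloor$ and $d=C_1u$. For large $C_0$, condition (6) gives $u\ge\max(2,C_1)$. Since $r_i\le u^{-2}/2$, we have $dr_i\le\frac12$.

Define $r_i'$ by $1/r_i'=1/r_i-d$. Then $r_i'\le r_i+2dr_i^2\le2r_i$. Hence $\sum r_i'^2\le u^{-4}$, and for large $C_0$,

$$\sum r_i'+C_1u^{-3}\le\sum r_i+2C_1uS+C_1u^{-3}\le\sum r_i+C_0S^{3/4}\le1 .$$

Apply Proposition 1 to the rates $r_i'$. By Lemma 2 every request waits at most $d$, so the gaps of sensor $i$ are at most $1/r_i'+d=1/r_i$. The displayed inequality also bounds the total rate of requests. ∎

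**Corollary 1.** *Let $a_i>0$ satisfy $\sigma:=\sum1/a_i\le1$. Let $w_i\in(0,1]$ and $N\ge1$ satisfy $\sum w_i\le N$. Then there is a schedule that uses at most a fraction $C\sigma$ of the slots and in which the gaps of sensor $i$ are at most*

$$a_i+C\min\big(N^{1/4}/w_i,\ a_i\big).$$

*In particular, gaps at most $a_i+Cn^{1/4}$ can always be achieved.*

**Proof.** Enlarging $N$ by a factor at most $16$, assume that $N^{1/4}$ is an integer. Fix an integer $K\ge\max(1,3C_0^{4/3})$ and put

$$u=KN^{1/4},\qquad v_i=\min(u/w_i,\,Ka_i),\qquad b_i=a_i+v_i .$$

Let $s_0=\sum v_i/(a_ib_i)$, and let $s=1-\sum1/b_i=1-\sigma+s_0$. By Cauchy–Schwarz,

$$\sigma^2\le s_0\sum\Big(\frac1{v_i}+\frac1{a_i}\Big)\le s_0\Big(\frac Nu+2\Big).$$

Since $1-\sigma+\sigma^2\ge\frac34$, it follows that $su^3\ge\frac34u^4/(N+2u)\ge K^3/4$.

The indices with $v_i=u/w_i\ge u$ contribute at most $s/u$ to $\sum b_i^{-2}$. The other indices have $\sum1/b_i\le s/K$, so they contribute at most $s^2/K^2$. Therefore

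$$\sum b_i^{-2}\le\frac su+\frac{s^2}{K^2}\le\frac{3s^{4/3}}K .$$

This is (6) for $r_i=1/b_i$. The fraction of slots used is at most $\sigma+C_0\sigma^{3/2}$. For the last statement take $w_i=1$ and $N=n$. ∎

### 3.4 Performance Guarantee

**Theorem 2 (Realization of duty cycles).** *Assume (3), and put $\lambda=\max_i\lambda_i$ and $H=\sum_i\lambda_i$. For any $f_i>0$ with $\sum f_i=1$, there is a schedule $\theta$ such that*

$$J_i(\theta)\le C\kappa\exp\big(C\lambda^{3/4}H^{1/4}\big)\,F_i(1/f_i)\qquad\text{for every }i.$$

*If the $f_i$ and $\lambda_i/\lambda$ are rational, a description of $\theta$ by streams can be computed in expected polynomial time.*

**Proof.** Put $w_i=\lambda_i/\lambda$ and $N=H/\lambda$. Suppose first that all $f_i\le\frac12$. Corollary 1, with $a_i=1/f_i\ge2$, bounds the gaps by numbers $b_i\ge a_i$ that satisfy

$$b_i\le Ca_i,\qquad\lambda_i(b_i-a_i+1)\le C\lambda N^{1/4}=C\lambda^{3/4}H^{1/4}.$$

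Lemma 1 gives the claim.

Otherwise, say $f_1>\frac12$. Apply Corollary 1 to sensors $2,\dots,n$ with $a_i=1/(2f_i)$, and run the resulting schedule on the even slots. Doubling the gaps gives bounds of the same form around $1/f_i$, so Lemma 1 applies to these sensors as before.

Give all remaining slots to sensor 1. Its age is at most one, and it equals one on at most a fraction $C(1-f_1)$ of the slots. By (1), $F_1(1/f_1)=\gamma_1(0)+(1-f_1)\delta_1(0)$. Hence $J_1(\theta)\le CF_1(1/f_1)$.

For the running time, the nontrivial case of Proposition 1 has $u<n$, so $g$ and all $m_l$ are polynomially bounded. Folding and merging take $O(n)$ steps. The functions $w_\ell$ of Lemma 3 have polynomially many rational breakpoints and can be maximized by enumeration. The output of each partial colouring can be checked, and the step is repeated on failure. ∎

## 4 Theoretical Limit of the Lower Bound

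We now build networks in which lateness of order $n^{1/4}$ is unavoidable. About $u^4$ *slow* sensors share one target period $W$. They force every window of length $W$ to leave them nearly the same number of slots. About $u^2$ *fast* sensors have slightly different periods of order $u^3$, and their count in a window fluctuates by order $u$. The difficulty is to exclude that a schedule cancels this fluctuation by adjusting the phases over time.

Counting visits in sliding windows against a large population with a common deadline also underlies the lower bound of Fetik (2026), for deadlines in a narrow range.

### 4.1 A Family of Networks

Let $p_1,\dots,p_q\ge2$ be integers with $\sum1/p_j=1$, and put $p=\max p_j$, so that $q\le p$. An *exact cover* is a partition of $\mathbb Z$ into residue classes with moduli $p_1,\dots,p_q$. The list $(2,3,6)$ from Han et al. has none, because classes modulo $2$ and $3$ always meet.

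By a theorem of Iwaniec (1978), there is an integer constant $C_2$ such that any $C_2p^2$ consecutive integers include one with no prime factor at most $p$. Choose positive integers

$$\nu\ge2p^5,\qquad u\text{ a multiple of }\nu,\qquad M=4C_2p^8\nu u,\qquad W\ge u^2M^2 .$$

Select $\nu u$ integers $M'$ in $[M,\,M+M/(4p^6))$ with no prime factor at most $p$. Let $\omega_1,\dots,\omega_{u^2}$ be the numbers

$$\frac{M'+b/u}W,\qquad b=1,\dots,u/\nu .\tag{7}$$

The numbers $uW\omega_l$ are distinct integers. With $\omega=M/W$ we have $\omega\le\omega_l\le\omega(1+1/(4p^6))$, and $\Omega:=\sum_l\omega_l\le\frac14$.

For each pair $(l,j)$ the network has a fast sensor with target period $a_{lj}=p_j/\omega_l$. It also has $B=\lfloor(1-\Omega)W\rfloor$ slow sensors with target period $W$. Then

$$\sum_i\frac1{a_i}\le1,\qquad a_i\le W,\qquad\frac W2\le B\le n\le W,\qquad\sum_{i\text{ fast}}a_i^{-2}\le\frac4W .\tag{8}$$

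**Lemma 5.** *If an exact cover exists, there is a schedule in which the gaps of each sensor $i$ are at most $a_i+U_0$, where $U_0\le C\big(u\sqrt{(\log W)/\nu}+\log W\big)$.*

**Proof.** Take streams of rates $\omega_l$ with independent uniform phases. Number the requests of stream $l$ consecutively and distribute them according to the exact cover. Sensor $(l,j)$ then receives a stream of rate $1/a_{lj}$.

The set of request times has period $uW$. The count in an interval of length $\ell$ is a constant plus a sum of independent Bernoulli variables. Its mean is $\Omega\ell$ and its variance is at most $\Omega\ell$. For $\ell=W$ the variance is at most $u^2/\nu$, by (7).

Apply Bernstein's inequality to the intervals with integer endpoints that start in one period and have length at most $uW$. There are at most $W^3$ of them. A union bound gives phases, and integers $d\le C\log W$ and $d_1\le C(u\sqrt{(\log W)/\nu}+\log W)$, with two properties:

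- every interval of length $\ell$ contains at most $\ell/2+d$ requests;
- every interval $(t,t+W]$ with $t\in\mathbb Z$ contains at most $\Omega W+d_1$ requests.

In the first property, longer intervals are covered by periodicity and real endpoints by enlarging $d$.

Serve the fast requests in order of arrival. By Lemma 2 each waits at most $d$. Put $U_0=2d_1+3d$. Among any $W+U_0$ consecutive slots, the fast sensors use at most

$$\Omega W+d_1+(U_0+d)/2+d=\Omega W+U_0 .$$

At least $B$ slots are therefore free. Serve the slow sensors cyclically in the free slots. ∎

### 4.2 Two Fourier Lemmas

Let $\Xi=\bigcup_jp_j^{-1}\mathbb Z$. Its points are at least $p^{-2}$ apart, and a half-open unit interval contains at most $p^2$ of them. For $\xi\in\Xi$ and $\mathbf y\in\mathbb R^q$ put

$$\zeta_\xi(\mathbf y)=\sum_{j:\ p_j\xi\in\mathbb Z}\frac{e(p_j\xi y_j)}{p_j}.$$

Then $|\zeta_\xi|\le1$, and the Fourier series of $\psi$ gives

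$$\sum_j\psi\Big(y_j+\frac x{p_j}\Big)=-\sum_{\xi\in\Xi\setminus\{0\}}\frac{\zeta_\xi(\mathbf y)}{2\pi\mathrm i\xi}\,e(\xi x).\tag{9}$$

The symmetric partial sums converge boundedly almost everywhere.

**Lemma 6.** *If there is no exact cover, then for every $\mathbf y$ there is a non-integer $\xi\in\Xi\cap(0,p^4]$ with $|\zeta_\xi(\mathbf y)|\ge1/(3p^2)$.*

**Proof.** Consider the periodic function

$$N(x)=\sum_j\big(\lfloor y_j+(x+1)/p_j\rfloor-\lfloor y_j+x/p_j\rfloor\big).$$

Fix $x$. As a function of $k\in\mathbb Z$, the $j$th term of $N(x+k)$ is the indicator of a residue class modulo $p_j$. If these classes were disjoint, they would form an exact cover. So two of them meet, and $N(x+k)\ge2$ for at least a fraction $p^{-2}$ of all $k$. Thus $(N-1)^2$ has mean at least $p^{-2}$. By (9) and Parseval's identity,

$$\sum_{\xi\in\Xi\setminus\mathbb Z}|\zeta_\xi(\mathbf y)|^2\,\frac{\sin^2\pi\xi}{(\pi\xi)^2}\ge p^{-2}.$$

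The terms with $|\xi|>p^4$ total at most $4\pi^{-2}p^{-2}<p^{-2}/2$. The weights $\sin^2(\pi\xi)/(\pi\xi)^2$ total at most $3p^2$. So $|\zeta_\xi|^2\ge1/(6p^4)$ for one of the remaining $\xi$, which we may take positive by conjugate symmetry. ∎

The next lemma says that distinct tones cannot cancel if their amplitudes have small total variation. It uses the discrete form of the Carleson–Hunt theorem (Carleson, 1966; Hunt, 1968; for this form see Campbell and Petersen, 1989, and Krause and Lacey, 2017). That theorem states that the operator

$$\mathcal Cg(m)=\sup_{y\in\mathbb R}\Big|\sum_{k\ne m}\frac{g(k)e(ky)}{k-m}\Big|$$

is bounded on $\ell^2(\mathbb Z)$. The idea of deducing a dual weak-type estimate from Carleson's theorem is due to Vinogradov (1976).

**Lemma 7.** *Let $Z(x)=\sum_lz_l(x)e(m_lx)$ be a finite sum on $[0,1]$, with distinct integers $m_l$ and absolutely continuous $z_l$. Put $V=\sum_l\int_0^1|z_l'|$. If $|z_l(0)|\ge\beta>0$ for $K\ge1$ of the indices, then*

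$$\beta\le C\Big(\frac{\|Z\|_{L^2[0,1]}}{\sqrt K}+\frac VK\Big).$$

**Proof.** The case $V=0$ follows from Parseval's identity, so let $V>0$. Define $v(m_l)=\int|z_l'|$, and $v=0$ at all other integers. Put $\alpha=6V/K$.

Consider the maximal dyadic intervals $I\subset\mathbb Z$ on which the average of $v$ exceeds $\alpha$. Their total length is at most $K/6$. Let $\tilde v$ be obtained from $v$ by averaging on each of them. Then $\tilde v\le2\alpha$, so $\|\tilde v\|_2^2\le12V^2/K$.

Let $3I$ be the union of $I$ and its two neighbours of equal length. At least $K/2$ of the $K$ given frequencies lie outside every $3I$. Put $g(m_l)=\overline{z_l(0)}/|z_l(0)|$ at these frequencies, and $g=0$ elsewhere. For $m,m'$ in the same $I$,

$$|\mathcal Cg(m)-\mathcal Cg(m')|\le\sum_{k\notin3I}\Big|\frac1{k-m}-\frac1{k-m'}\Big|\le2 .$$

Since $\|g\|_2\le\sqrt K$, it follows that

$$\sum_mv(m)\,\mathcal Cg(m)\le2V+\|\tilde v\|_2\,\|\mathcal Cg\|_2\le CV .$$

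Let $G(x)=\sum_kg(k)e(-kx)$. Integrating term by term gives $\big|\int_y^1e(m_lx)G(x)\,dx\big|\le1+\mathcal Cg(m_l)$ for $0\le y\le1$. Writing $z_l(x)=z_l(0)+\int_0^xz_l'$, we obtain

$$\sqrt K\,\|Z\|_2\ge\Big|\int_0^1ZG\Big|\ge\frac{\beta K}2-\sum_mv(m)\big(1+\mathcal Cg(m)\big)\ge\frac{\beta K}2-CV .\qquad∎$$

### 4.3 Unavoidable Lateness

To bound an average cost, we need lateness to recur within a polynomially bounded time.

**Proposition 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose there is no exact cover, and let $U$ be an integer with $1\le U\le c_0u/p^{24}$. Under any schedule, every block of $2pu^2W$ consecutive slots contains a slot at which some sensor $i$ has age greater than $a_i+U-1$.*

**Proof.** Suppose some block has no such slot. Put $T_0=pu^2W$, and shift time so that the block contains $[-2W,T_0+2W]$. Every sensor transmits in $(-2W,0]$ and in $(T_0,T_0+2W]$, and its gaps in between are at most $a_i+U$. In this proof, sums over $i$ run over the fast sensors, of which there are at most $pu^2$.

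*Step 1: counting in windows.* On $[0,T_0]$, let $\Phi_i$ be a continuous function that takes consecutive integer values at the transmissions of sensor $i$ and is linear between them. Extend it to $\mathbb R$ with slope $1/a_i$. Define

$$\eta_i(t)=\Phi_i(t)-\frac t{a_i},\qquad\eta=\sum_i\eta_i,\qquad\mu=\sum_i|\eta_i'|,\qquad D=\sum_i\psi(\Phi_i).$$

The bound on the gaps gives $\eta_i'\ge-U/a_i^2$. By (8), $\eta'\ge-4U/W$ and $\mu\le\eta'+8U/W$.

Let $0\le t\le T_0-W$. The number of fast transmissions in $(t,t+W]$ is

$$\sum_i\big(\lfloor\Phi_i(t+W)\rfloor-\lfloor\Phi_i(t)\rfloor\big)=\Omega W+\eta(t+W)-\eta(t)+D(t)-D(t+W).$$

The last $W+U$ slots up to time $t+W$ contain every slow sensor. So this number is at most $W+U-B\le\Omega W+2U$, that is,

$$\eta(t+W)-\eta(t)+D(t)-D(t+W)\le2U .\tag{10}$$

This has two consequences. First,

$$Y(t):=6U+D(t+W)-D(t)\ge0\qquad(0\le t\le T_0-W).\tag{11}$$

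Second, sum (10) over $t=0,W,\dots,T_0-W$ and use $|D|\le pu^2/2$. This gives $\eta(T_0)-\eta(0)\le3pu^2U$. Since $\mu$ vanishes outside $[0,T_0]$,

$$\int_{\mathbb R}\mu\le11pu^2U .\tag{12}$$

*Step 2: isolating one harmonic.* Put $L=2p^2/\omega$, so that $a_i\le L\le W$ for fast $i$. Let $\mathcal K$ be the probability density proportional to $(\sin(\pi\tau/(2L))/\tau)^4$. It satisfies $\mathcal K(\tau)\le CL^{-1}(1+|\tau|/L)^{-4}$. Its Fourier transform is a cubic spline that vanishes outside $[-1/L,1/L]$ and lies in $[\frac14,1]$ on $[-1/(2L),1/(2L)]$.

The error made by freezing the drifts $\eta_i$ at time $t$ is

$$E(t)=\sum_i\int\mathcal K(\tau)\,\big|\psi(\Phi_i(t+\tau))-\psi(\Phi_i(t)+\tau/a_i)\big|\,d\tau\le pu^2 .$$

Consider the range $(b-1)L\le|\tau|\le bL$ for an integer $b\ge1$. There the two arguments of $\psi$ differ by at most $v=\int_{t-bL}^{t+bL}|\eta_i'|$. The two values differ by at most $v$ unless the second argument is within $v$ of an integer. Since $a_i\le L$, this exception occurs on a set of measure at most $CvL$. Hence

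$$E(t)\le C\sum_{b\ge1}b^{-4}\int_{t-bL}^{t+bL}\mu ,$$

and so $\int E\le CL\int\mu$. Using (12), $L=2p^2W/M$ and $M\ge p^4u$, we get

$$\int_{\mathbb R}E^2\le pu^2\cdot CL\cdot pu^2U\le Cu^3UW .\tag{13}$$

For $\xi\in\Xi\cap[0,p^4]$ put

$$D_\xi(t)=\int D(t+\tau)\,\mathcal K(\tau)\,e(-\xi\omega\tau)\,d\tau .$$

Freeze the drifts, and expand the sensors with first index $l$ by (9), with $x=\omega_l\tau$. We have $|\xi\omega_l-\xi\omega|\le1/(2L)$, whereas $|\xi'\omega_l-\xi\omega|>1/L$ for every other $\xi'\in\Xi$. So only the harmonic $\xi$ survives. Writing $\boldsymbol\Phi_l=(\Phi_{lj})_j$, we obtain

$$|D_0(t)|\le E(t),\qquad\Big|D_\xi(t)+\frac1{2\pi\mathrm i\xi}\sum_l\alpha_l\,\zeta_\xi(\boldsymbol\Phi_l(t))\Big|\le E(t)\quad(\xi>0).\tag{14}$$

Here $\alpha_l\in[\frac14,1]$ depends on $\xi$ but not on $t$.

Let $T_0/4\le t\le3T_0/4$. Everywhere $Y\ge-pu^2$, and by (11) we have $Y(t+\tau)\ge0$ for $|\tau|\le T_0/8$. The mass of $\mathcal K$ outside this range is at most $CL/T_0\le C/(pu^2)$. Therefore

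$$\begin{aligned}|D_\xi(t+W)-D_\xi(t)|&\le6U+\int|Y(t+\tau)|\,\mathcal K(\tau)\,d\tau\\&\le12U+D_0(t+W)-D_0(t)+C .\end{aligned}$$

For $\xi>0$ define

$$Z_\xi(t)=\sum_l\alpha_l\big[\zeta_\xi(\boldsymbol\Phi_l(t+W))-\zeta_\xi(\boldsymbol\Phi_l(t))\big].$$

The last inequality and (14) give

$$|Z_\xi(t)|\le Cp^4\big(U+E(t)+E(t+W)\big).\tag{15}$$

*Step 3: some harmonic is too large.* The interval $[T_0/4,3T_0/4]$ contains $\lfloor u/4\rfloor$ non-overlapping intervals of length $2puW$. By (12), (13) and Markov's inequality, one of them, $I=[t_0,t_0+2puW]$, satisfies

$$\int_I\mu\le CpuU,\qquad\int_IE^2\le Cu^2UW .\tag{16}$$

The set $\Xi\cap(0,p^4]$ has at most $p^6$ elements. By Lemma 6, it contains a non-integer $\xi$ such that $|\zeta_\xi(\boldsymbol\Phi_l(t_0))|\ge1/(3p^2)$ for at least $u^2/p^6$ indices $l$. Fix this $\xi$.

Put $s_l(t)=\zeta_\xi\big((\eta_{lj}(t))_j\big)$. Then $\zeta_\xi(\boldsymbol\Phi_l(t))=s_l(t)e(\xi\omega_lt)$, and so

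$$Z_\xi(t)=\sum_lz_l(t)\,e(\xi\omega_lt),\qquad z_l(t)=\alpha_l\big[e(\xi\omega_lW)s_l(t+W)-s_l(t)\big].$$

Since $\sum_l|s_l'|\le2\pi\xi\mu$, the first bound in (16) gives

$$\sum_l\int_I|s_l'|\le Cp^5uU .\tag{17}$$

The reduced denominator of $\xi$ lies between $2$ and $p$, so it is coprime to each $M'$ in (7). Thus $\xi M'$ is at least $1/p$ from every integer. Also $\xi b/u\le p^4/\nu\le1/(2p)$. Hence $|e(\xi\omega_lW)-1|\ge2/p$ for all $l$.

By (17), at most $Cp^8uU$ indices have $\int_I|s_l'|>1/(3p^3)$. For small $c_0$ this number is at most $u^2/(2p^6)$. So at least $K\ge u^2/(2p^6)$ indices satisfy

$$|z_l(t_0)|\ge\frac14\Big(\frac2p\cdot\frac1{3p^2}-\frac1{3p^3}\Big)=\frac1{12p^3}.$$

Put $T=uW/\xi$. Since $1/p\le\xi\le p^4$, we have $[t_0,t_0+T+W]\subset I$ and $T\ge uW/p^4$. Rescale $[t_0,t_0+T]$ to $[0,1]$. The frequencies of $Z_\xi$ become the distinct integers $uW\omega_l$. By (15) and (16), its mean square is at most $Cp^{12}uU$. By (17), the total variation of the $z_l$ is at most $Cp^5uU$. Lemma 7 now gives

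$$\frac1{12p^3}\le C\Big(p^9\sqrt{U/u}+p^{11}\,U/u\Big).$$

This is false when $U/u\le c_0p^{-24}$ and $c_0$ is small enough. ∎

### 4.4 Optimality Gap and Computational Complexity

Fix $\rho>1$. Attach to sensor $i$ of Section 4.1 the scalar system

$$A_i=\rho,\qquad C_i=1,\qquad Q_i=R_i=\rho^{-2\lceil a_i\rceil}.\tag{18}$$

The Riccati equation gives $Q_i/2\le P_i\le Q_i$. Hence

$$\tfrac12\rho^{2(j-\lceil a_i\rceil)}\le\gamma_i(j)\le C_\rho\,\rho^{2(j-\lceil a_i\rceil)},\qquad C_\rho=\frac{\rho^2}{\rho^2-1}.$$

By (8) there are duty cycles $f_i\ge1/a_i\ge1/(2n)$ with sum one. These duty cycles, Lemma 5 and Proposition 2 give, respectively,

$$J_{\rm LB}\le C_\rho n\qquad\text{in all cases},\tag{19}$$

$$J^*\le C_\rho n\,\rho^{2U_0}\qquad\text{if there is an exact cover},\tag{20}$$

$$J^*\ge\frac{\rho^{2U-2}}{4pu^2W}\qquad\text{if there is none}.\tag{21}$$

In (21), $U=\lfloor c_0u/p^{24}\rfloor$, and we assume $U\ge1$.

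**Theorem 3 (Fourth-root law).** *Let $\Gamma_n(\rho)$ be the supremum of $J^*/J_{\rm LB}$ over all networks of $n$ systems as in Section 2.1 with $\|\mathbf A_i\|\le\rho$. There are absolute constants $c,C>0$ such that, for every $\rho>1$ and all $n\ge n_0(\rho)$,*

$$\rho^{cn^{1/4}}\le\Gamma_n(\rho)\le C\rho^{Cn^{1/4}} .$$

*The upper bound holds for every $n$. The lower bound is achieved by scalar systems of the form (18).*

**Proof.** For the upper bound, apply Theorem 2 to a minimizer of (2), with $\kappa=1$ and $\lambda_i=2\log\rho$.

For the lower bound, take the list $(2,3,6)$ and $\nu=2\cdot6^5$. Given a large $n$, let $u$ be the largest multiple of $\nu$ with $u^2M^2\le n$. Then $u\ge cn^{1/4}$.

By (7), the product $\Omega W$ does not depend on $W$, and it is at least $3u^2$. So $W=n-3u^2+\lceil\Omega W\rceil$ is admissible and gives exactly $n$ sensors. By (19) and (21),

$$\frac{J^*}{J_{\rm LB}}\ge\frac{c\,\rho^{2U-2}}{C_\rho n^3},\qquad U\ge cn^{1/4}.$$

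This exceeds $\rho^U$ for large $n$. ∎

**Corollary 2.** *For every large $n$ there are $n$ integer deadlines of density at most one that remain unschedulable when $\lfloor cn^{1/4}\rfloor$ is added to each. Moreover, Theorem 1 fails if $C_0$ is replaced by a sufficiently small positive constant, even for arbitrarily small $\sum r_i^2$.*

**Proof.** In the network of Theorem 3, Proposition 2 excludes a schedule with all gaps at most $a_i+U$. For the first claim use the deadlines $\lceil a_i\rceil$. For the second use $r_i=1/(a_i+U)$. By (8), $\sum r_i^2\le5/W$, while $1-\sum r_i\ge U/(4W)\ge cW^{-3/4}$. ∎

**Theorem 4 (Approximability).** *Fix a rational $\rho>1$. Consider networks of scalar systems with $A_i=\rho$ and with rational $C_i,Q_i,R_i$ given in binary.*

*(i) The value $J^*$ can be estimated within a factor $C\rho^{Cn^{1/4}}$ in polynomial time. A schedule with cost within this factor of $J^*$ can be found in expected polynomial time.*

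*(ii) For every fixed $\epsilon\in(0,\frac14)$, it is NP-hard to approximate $J^*$ within a factor $\rho^{n^{1/4-\epsilon}}$.*

**Proof.** (i) Here $\gamma_i(0)=P_i$ and $\delta_i(j)=\rho^{2j}((\rho^2-1)P_i+Q_i)$. Thus $F_i(a)\ge Q_i\rho^{2a-6}/a$ for $a\ge2$. Since $J_{\rm LB}\le\sum_iF_i(n)$, the optimal values $1/f_i$ are bounded by a polynomial in the input length. On that range, (1) makes (2) a linear program of polynomial size.

Each $P_i$ is a root of a quadratic equation. Replacing it by a rational number in $[P_i/2,P_i]$ changes the objective by a factor at most two. Solve the resulting program and apply Theorem 2.

(ii) A pinwheel instance $(p_1,\dots,p_q)$ of density one is feasible exactly when it has an exact cover. Indeed, a feasible instance has a periodic schedule, and at density one every gap of task $j$ in it must equal $p_j$. Kobayashi et al. (2026) proved that deciding feasibility at density one is NP-complete even when the $p_j$ are written in unary. Since $q\le p$, only finitely many instances have $p$ below a given constant, so we may assume that $p$ is large.

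Fix an integer $k\ge50$ with $(k+29)(1-4\epsilon)<k-24$. Construct the network (18) with

$$\nu=p^{50},\qquad u=p^k,\qquad W=u^2M^2=16C_2^2\,p^{4k+116}.$$

It has at most $W$ systems, each described by $O(W)$ bits, and it is computed in polynomial time. As $p\to\infty$,

$$U=\Theta(p^{k-24}),\qquad U_0=O\big(p^{k-25}\sqrt{\log p}\big),\qquad n^{1/4-\epsilon}=o(U).$$

For large $p$, the lower bound (21) therefore exceeds the upper bound (20) by a factor at least $\rho^U$. This is more than the square of $\rho^{n^{1/4-\epsilon}}$. An approximation within that factor would decide whether an exact cover exists. ∎

## 5 Discussion on the Assumptions

The examples (18) have noise variances that differ by a factor $\rho^{\Theta(n)}$. This is what separates the target periods into two time scales, of orders $n^{3/4}$ and $n$ in Theorem 3. Some separation is necessary. If all the numbers $\lceil1/f_i\rceil$ lie in $[m,2m]$ for a large $m$, the theorem of Fetik (2026) gives lateness $O(\log^3m)$. Lemma 1 then gives the smaller factor $C\kappa\exp(C\lambda\log^3m)$. We do not determine the approximability of that subclass.

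The bound of Theorem 2 depends on the size of the network only through $H$. A large number of weakly unstable systems therefore counts no more than a few strongly unstable ones with the same total growth rate. If $\kappa$ and $H$ are bounded, the factor is a constant independent of $n$.

The proof of Theorem 2 does not use instability. It also applies when some systems are stable, provided they satisfy (3) and are assigned positive duty cycles.

Finally, our schedules bound the gaps from above only, which is all that the estimation cost requires. They need not satisfy the uniformity condition of Han et al., under which the gaps of a sensor differ by at most one.

## 6 Concluding Remarks

For time-based scheduling over one reliable channel, with system matrices of bounded norm and unrestricted noise covariances, three quantities are governed by the exponent $1/4$. They are the lateness needed to realize prescribed duty cycles, the logarithm of the worst-case gap of the duty-cycle bound, and, unless $\mathrm P=\mathrm{NP}$, the logarithm of the best polynomial-time approximation factor for the optimal cost. The schedules that attain the exponent need only a rate and a phase for each sensor, together with a first-come, first-served queue.

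The results are asymptotic and the constants have not been optimized, so they do not settle small instances such as the fifteen-sensor example of Han et al. A deterministic construction with practical constants would be useful, as would the corresponding law for channels that carry several transmissions per slot.
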